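# Sharp Limits of Lyapunov Certificates for Block-Triangular Coupled Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The transient of a coupled gradient method can be estimated from the resolvent of its Jacobian or certified by a Lyapunov function. We determine how far apart these two answers can be for stable block-triangular Jacobians with symmetric diagonal blocks. Let the dimension be at most $n$, the spectral radius at most $\gamma$, and the Kreiss constant at most $K$. Put $\kappa=(1+\gamma)/(1-\gamma)$ and $\ell=\log(2+\min\{n,\log\kappa\})$.

For two blocks and fixed $K>1$, the worst-case value of the best quadratic Lyapunov bound is $\big(\frac4\pi\sqrt{K^2-1}+o(1)\big)\ell$ as $\ell\to\infty$. The examples that achieve it have all their powers bounded by $K$. For $m$ blocks, the best quadratic bound is at most $(cK(1+\ell/m))^{m-1}$, with $c$ absolute. For fixed $m\ge2$ and $K\ge2$, this is sharp as $\ell\to\infty$ up to the value of $c$. On the same examples, adapted martingale noise with bounded second moments drives the largest error along a trajectory above the fixed-time noise level by a factor of order $\ell^{m-1}$.

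**Keywords:** Kreiss constant, Lyapunov certificate, similarity to a contraction, coupled gradient descent, multilevel optimization, triangular truncation

## 1. Introduction

In bilevel, multilevel and two-time-scale methods, one group of parameters often drives the next. When the influence runs in one direction, the linearized iteration is

$$e_{t+1}=Je_t,\qquad J=\begin{bmatrix}A&0\\ C&D\end{bmatrix},\tag{1}$$

or its analogue with more levels. The diagonal blocks are symmetric because they come from Hessians. Ariq (2026) studies (1) through its Kreiss constant $K(J)$. That paper reports numerically that a resolvent bound is two to five times smaller than a Lyapunov (IQC) bound. It also states a noise floor of order $\sigma^2K(J)^2/(1-\gamma)$ at each fixed time.

This raises two questions. How much can a Lyapunov bound lose on these systems, even when it is optimized for the instance? Does the Kreiss constant control a whole noisy trajectory? In the worst case, the same quantity $\ell$ answers both.

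**Why this matters for high-dimensional dynamics.** For general matrices, the best quadratic bound can exceed the true peak by a factor linear in the dimension. For (1), the factor is logarithmic. At a fixed spectral gap it is $O(\log\log\kappa)$ in every dimension. Quadratic certificates therefore lose little for two levels, although the loss is unbounded and each additional level compounds it.

**Contributions.** For stable block-triangular Jacobians with symmetric diagonal blocks, we prove the following.

1. With two levels, the worst ratio of the best quadratic bound to the true peak, or to the Kreiss constant, is $(4/\pi+o(1))\ell$. We also find the leading constant at each fixed $K>1$ (Theorem 4).
2. With $m$ levels, there is always a quadratic certificate of size at most $(cK(1+\ell/m))^{m-1}$. For fixed $m$ and $K\ge2$, explicit examples match this asymptotically up to the value of $c$ (Theorems 6 and 7).
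3. The same worst-case order governs pathwise errors under adapted noise, and the smoothness constants of nonquadratic Lyapunov functions (Theorem 9 and Corollary 10).

**Technical overview.** In the coordinate $\log\frac{1+\lambda}{1-\lambda}$, the spectrum occupies $O(e^\ell)$ unit intervals, which we call scales. For two levels, the Kreiss constant bounds the coupling across each cut between scales. Passing from all cuts to the whole coupling costs one triangular truncation on each side of the diagonal.

For more levels, we average the norm over a one-parameter group. A cancellation shows that this average changes slowly with the averaging length.

In the lower bound, each pair of consecutive levels is coupled over its own range of distances between scales. The couplings barely interact at any single cut, so the powers stay bounded. Their gains multiply on a vector spread over all scales.

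## 2. Preliminaries

Norms are Euclidean or spectral, logarithms are natural, and the constants in $\lesssim$ and $\asymp$ are absolute. Let $J$ be real with $\rho(J)<1$.

**Definition 1 (Kreiss constant and peak).**
$$K(J)=\sup_{|z|>1}(|z|-1)\|(zI-J)^{-1}\|,\qquad M(J)=\sup_{t\ge0}\|J^t\|.$$

**Definition 2 (Certificates).** The best quadratic bound is
$$L(J)=\inf\{b>0:\ I\preceq H\preceq b^2I\text{ and }J^\top HJ\preceq H\text{ for some }H\}.$$
The best smooth bound $L_{\rm sm}(J)$ is the infimum of those $b>0$ for which some function $V$ with $2b^2$-Lipschitz gradient satisfies $V(0)=0$, $V(x)\ge\|x\|^2$ and $V(Jx)\le V(x)$ for all $x$.

Such a $V$ also satisfies $V(x)\le b^2\|x\|^2$. Hence
$$1\le K(J)\le M(J)\le L_{\rm sm}(J)\le L(J).$$
For invertible $S$, a change of variables gives
$$L(J)\le\|S\|\|S^{-1}\|\,L(S^{-1}JS).\tag{2}$$
The IQC bound computed by Ariq (2026) is $L(J)/(1-\gamma)$. We study $L(J)$, which is smaller and already bounds the peak.

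**Related work.** Lessard et al. (2016) developed IQC certificates for optimization algorithms. Ariq and Wiest (2026) find the worst peak of (1) for given $\gamma$ and $\|C\|$.

The closest quantitative result is due to Li and Zhou (2026). Over all stable matrices of order $n$, they prove that $\sup L/M=2(n-1)$. Under $\rho(J)\le\gamma$, they obtain the order $\sqrt{n\min\{n,1+\log\frac1{1-\gamma}\}}$. Theorem 4(b) is the sharp counterpart for (1).

Foguel (1964) showed that bounded powers do not imply similarity to a contraction. McIntosh and Yagi (1990) used dyadic diagonal matrices and Hilbert-type matrices to construct operators with no bounded $H^\infty$ calculus, a property tied to the similarity problem by Le Merdy (1998). The logarithmic mechanism in our two-level example goes back to their construction. Placing lacunary eigenvalues on a conditional basis is also standard (Baillon and Clément, 1991). Our contributions are the sharp two-level constant, the upper bounds for all cascades, and the matching construction at every depth.

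Veraar and van Winden (2026) prove that maximal estimates for stochastic convolutions imply square-function estimates, and deduce that they can fail. Theorem 9 gives the exact order of this failure for discrete cascades.

Our upper bounds use the distance formula of Arveson (1975), the truncation asymptotics of Angelos et al. (1992), and the resolvent formula of Nollau (1969). Renorming by square functions or group averages is classical; see Haase (2006).

## 3. Problem Setup

Consider the simultaneous updates $x_i\leftarrow x_i-\alpha_i\nabla_{x_i}F_i(x_1,\dots,x_i)$, for $1\le i\le m$. Their Jacobian is block lower triangular, with diagonal blocks $I-\alpha_i\nabla^2_{x_ix_i}F_i$.

**Assumption 3 (Cascade).** *The real matrix $J$ is block lower triangular with $m\ge2$ symmetric diagonal blocks, and $\rho(J)<1$.*

Every cascade arises exactly in this way. Take unit steps and
$$F_i=\tfrac12x_i^\top(I-J_{ii})x_i-x_i^\top\sum_{j<i}J_{ij}x_j,$$
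which is strongly convex in $x_i$.

Let $\mathcal C_m(n,\gamma)$ be the set of $m$-level cascades of order at most $n$ with $\rho(J)\le\gamma$. Put
$$\kappa=\frac{1+\gamma}{1-\gamma},\qquad \ell=\log\big(2+\min\{n,\log\kappa\}\big).$$
Either restriction may be dropped by taking $n=\infty$ or $\kappa=\infty$. All asymptotics are as $\ell\to\infty$.

## 4. Core Theory: Two Levels

**Theorem 4 (Sharp certificate law).**

*(a) For each fixed $K>1$,*
$$\sup\{L(J):J\in\mathcal C_2(n,\gamma),\ K(J)\le K\}=\Big(\frac4\pi\sqrt{K^2-1}+o(1)\Big)\ell .$$
*The same formula holds under the constraint $M(J)\le K$.*

*(b) With no constraint on the Kreiss constant,*
$$\sup_{J\in\mathcal C_2(n,\gamma)}\frac{L(J)}{K(J)}\ \sim\ \sup_{J\in\mathcal C_2(n,\gamma)}\frac{L(J)}{M(J)}\ \sim\ \frac4\pi\,\ell .$$

The proof is in Appendix A.

**Remark 5.** If only the dimension is restricted, the worst ratio is asymptotic to $\frac4\pi\log n$. If only the spectral radius is restricted, it is asymptotic to $\frac4\pi\log\log\frac1{1-\gamma}$. To leading order, knowing the true peak gives no better worst-case certificate than knowing the Kreiss constant.

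## 5. Beyond Two Levels

**Theorem 6 (Upper bound at every depth).** *There is an absolute constant $c$ such that, for all $m\ge2$ and $J\in\mathcal C_m(n,\gamma)$,*
$$L(J)\le\big(c\,K(J)\,(1+\ell/m)\big)^{m-1}.$$

**Theorem 7 (Lower bound at every depth).** *Fix $m\ge2$ and $K>1$, and put*
$$\Gamma=\left(\frac{2\sqrt{K^2-1}}{\pi(m-1)}\,\ell\right)^{m-1}.$$
*For all sufficiently large $\ell$, there is $J\in\mathcal C_m(n,\gamma)$ with positive definite diagonal blocks such that*
$$M(J)\le K,\qquad L(J)\ge(2-o(1))\,\Gamma .$$

The proofs are in Appendices B and C.

**Remark 8.** For $K\ge2$ we have $\Gamma\ge(K\ell/(2m))^{m-1}$, so the two theorems match asymptotically up to the value of $c$. The growth $\ell^{m-1}$ persists for every $K>1$. It occurs, for example, in systems where no deterministic error ever grows by more than one percent.

## 6. Finite-Horizon Error: A Pathwise Scaling Law

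Let $e_0=0$ and $e_{t+1}=Je_t+\xi_t$. Call the noise *admissible* if, for some filtration, $\xi_t$ is $\mathcal F_{t+1}$-measurable and
$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2 .$$

**Theorem 9 (Pathwise error).**

*(a) For every cascade, every admissible noise, and all $T\ge1$ and $r>0$,*
$$\mathbb P\Big(\max_{t\le T}\|e_t\|\ge r\Big)\le\frac{L_{\rm sm}(J)^2\sigma^2T}{r^2}\le\frac{L(J)^2\sigma^2T}{r^2}.$$

*(b) Fix $m\ge2$ and $K>1$. The cascades in Theorem 7 can be chosen so that $T=1/(1-\rho(J))$ is an integer and the following holds. Every admissible noise satisfies $\max_{t\le T}\mathbb E\|e_t\|^2\le K^2\sigma^2T$. Nevertheless, for some admissible noise,*
$$\max_{t\le T}\|e_t\|\ge(1-o(1))\,\Gamma\,\sigma\sqrt T\qquad\text{with probability }1-o(1).$$

Here $K^2\sigma^2T$ is the noise floor of Ariq (2026), with the bound $K$ in place of $K(J)$. Thus no function of the Kreiss constant alone extends that floor to whole trajectories under adapted noise, even for two levels and one relaxation time. Part (a) and Theorem 6 show that the order $\ell^{m-1}$ is exact.

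**Corollary 10 (Smooth certificates).** *These cascades satisfy $L_{\rm sm}(J)\ge(1-o(1))\Gamma$. In particular, replacing $L$ by $L_{\rm sm}$ lowers the supremum in Theorem 4(a) by a factor of at most $2+o(1)$.*

The proofs are in Appendix D.

## 7. Discussion

The results separate two levels of stability for cascades. Bounded powers control deterministic trajectories and fixed-time second moments. Smooth Lyapunov functions and pathwise bounds can cost a further factor of order $\ell^{m-1}$.

**Computing a certificate.** If $\ell$ is replaced by $\log(2+\log\kappa)$, the certificate in Theorem 6 solves a single linear equation:
$$H-J^\top HJ=Y^\top Y,\qquad Y=\operatorname{diag}(I,\varepsilon I,\dots,\varepsilon^{m-1}I)\,(I-J^2)^{1/2},$$
where $1/\varepsilon$ is a sufficiently large absolute multiple of $K(J)(1+\ell/m)$. This follows from Appendix B and Lemma 12.

**Limitations.** (i) The lower bounds are asymptotic, and $\ell$ is small at practical sizes. (ii) The leading constant is determined only for quadratic certificates with two levels. (iii) The noise in Theorem 9(b) depends on the past and arrives in bursts. We claim no such lower bound for independent noise or for uniformly bounded conditional variances. (iv) The Jacobian is constant and exactly block triangular.

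## Appendix A. Proof of Theorem 4: Sharp Certificate Law

The following notation is used throughout the appendices. For a real matrix $J$ with spectrum in $(-1,1)$, put
$$u(\lambda)=\log\frac{1+\lambda}{1-\lambda},\qquad G=u(J),\qquad \Phi_r(J)=(I+e^{-r}e^{G})^{-1}\quad(r\in\mathbb R).$$
For any real matrix $G$ with real spectrum, put
$$V_G(x)=\int_{\mathbb R}\|e^{itG}x\|^2\operatorname{sech}(\pi t)\,dt .$$
The weight has integral one. Lemmas 11–14 are proved in Appendix E.

Let $J$ be as in (1), with $K(J)\le K$. After orthogonal changes of basis within the levels, $A=\operatorname{diag}(a_j)$ and $D=\operatorname{diag}(d_i)$. For analytic $f$, the lower-left block of $f(J)$ has entries $C_{ij}f[d_i,a_j]$, where $f[\cdot,\cdot]$ is the divided difference. Thus, for any principal submatrix $J'$, the matrix $f(J')$ is the corresponding principal submatrix of $f(J)$. In particular, $K(J')\le K$.

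Fix $w\ge4$ and set
$$\theta=2e^{-w/2}<\tfrac13,\qquad b_w=\sqrt{K^2(1-3\theta)^{-2}-1}.$$
Assign the cell numbers $k_j=\lfloor u(a_j)/w\rfloor$ and $k_i'=\lfloor u(d_i)/w\rfloor$. Define
$$X_{ij}=\begin{cases}C_{ij}/(a_j-d_i),&|k_i'-k_j|\ge2,\\ 0,&\text{otherwise.}\end{cases}$$

**Step 1: One cut.** Fix an integer $k$. Let $X'$ be the submatrix with $k_i'>k>k_j$, or the one with $k_i'<k<k_j$. We claim that $\|X'\|\le b_w$.

Assume $X'$ is nonempty. Let $J'$ be the principal submatrix on these indices, with diagonal blocks $A',D'$. Replacing $J'$ by $-J'$ preserves $X'$ and $K(J')$, and negates $u$. We may therefore assume that, for some $r\ge0$, one block has $u\ge r+w$ on its spectrum and the other has $u\le r$.

Since $1-\lambda=2/(1+e^{u(\lambda)})$, we have $1-\lambda\le2e^{-r-w}$ on the first spectrum and $1-\lambda\ge e^{-r}$ on the second. Take $z=1+e^{-r-w/2}$ and $f(\lambda)=(z-1)/(z-\lambda)$. Then $f$ is within $\theta$ of $1$ on the first spectrum and within $\theta$ of $0$ on the second. Moreover,
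$$f(J')=\begin{bmatrix}f(A')&0\\ X'f(A')-f(D')X'&f(D')\end{bmatrix},\qquad\|f(J')\|\le K .$$
Replacing the values of $f$ by $1$ and $0$ gives a projection of norm $\nu=\sqrt{1+\|X'\|^2}$. The replacement changes the matrix by at most $\theta(1+2\|X'\|)\le3\theta\nu$. Hence $\nu\le K/(1-3\theta)$, which proves the claim.

**Step 2: Distant cells.** Apply Lemma 13 to the part of $X$ with $k_i'\ge k_j+2$, using row labels $k_i'-1$ and column labels $k_j$. Step 1 bounds every required rectangle. There are at most $\min\{n,3+\log\kappa\}$ distinct labels. For the other part of $X$, use the labels $-k_i'-1$ and $-k_j$. Adding the two bounds gives
$$\|X\|\le\omega:=b_w\Big(\frac2\pi\ell+c_0\Big),\tag{3}$$
where $c_0>0$ is absolute.

**Step 3: Neighbouring cells.** Let $W$ be the lower-left block of $G$. Let $W^0$ retain only its entries with $|k_i'-k_j|\le1$. We claim that $\|W^0\|\le c_wK$, where $c_w$ depends only on $w$.

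Take the principal submatrix $J'$ belonging to one such pair of cells. The spectrum of $u(J')$ lies in an interval $[r-w,r+w]$. Hence $\Phi=\Phi_r(J')$ has symmetric diagonal blocks with spectra in
$$[(1+e^w)^{-1},(1+e^{-w})^{-1}]\subset(0,1).$$
Also $\|\Phi\|\le4K$ by Lemma 11.

We have $u(J')-rI=\psi(\Phi)$ for $\psi(\zeta)=\log(1-\zeta)-\log\zeta$. The corresponding block of $W$ is therefore
$$\frac1{2\pi i}\oint \psi(\zeta)(\zeta I-\Phi_{22})^{-1}\Phi_{21}(\zeta I-\Phi_{11})^{-1}\,d\zeta ,$$
on a contour that depends only on $w$. Its norm is $O_w(K)$. For each of the three values of $k_i'-k_j$, these blocks occupy disjoint rows and disjoint columns. The claim follows.

**Step 4: The certificate.** On distant cells, $W_{ij}=X_{ij}(u(a_j)-u(d_i))$. Consequently,
$$S=\begin{bmatrix}I&0\\ X&\omega I\end{bmatrix}\quad\text{gives}\quad \widetilde G:=S^{-1}GS=\begin{bmatrix}u(A)&0\\ W^0/\omega&u(D)\end{bmatrix}.$$
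This matrix is within $\eta=c_wK/\omega$ of a symmetric matrix, so
$$e^{-\eta|t|}\|x\|\le\|e^{it\widetilde G}x\|\le e^{\eta|t|}\|x\|.$$
For fixed $w$, the ratio $b_w/K$ is bounded below by a positive constant on $K\ge1$. Thus $\eta\to0$ and $\omega\to\infty$ uniformly in $K$. Lemma 12 gives $L(S^{-1}JS)\le1+o(1)$.

By (3), $\|S\|^2\le1+2\omega^2$ and $\|S^{-1}\|^2\le2+\omega^{-2}$. Now (2) yields
$$L(J)\le(1+o(1))(2\omega+\omega^{-1})=(1+o(1))\frac4\pi b_w\ell,$$
uniformly in $K\ge1$.

Let $\ell\to\infty$ and then $w\to\infty$. Since $b_w\to\sqrt{K^2-1}$, this proves the upper bound in (a). Taking $K=K(J)$ and using $b_w\le K/(1-3\theta)$ proves the upper bound in (b).

Theorem 7 with $m=2$ gives the lower bound in (a) under either constraint. It also gives
$$\liminf_{\ell\to\infty}\ \frac1\ell\sup_J\frac{L(J)}{M(J)}\ge\frac4\pi\frac{\sqrt{K^2-1}}K$$
for every $K>1$. Letting $K\to\infty$ completes (b). □

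## Appendix B. Proof of Theorem 6: Upper Bound at Every Depth

Put $K=K(J)$. Let $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.

**Step 1: Rescaling the levels.** Set
$$\varepsilon=\frac{\delta}{8K},\qquad\Theta=\operatorname{diag}(I,\varepsilon I,\dots,\varepsilon^{m-1}I),\qquad\widetilde J=\Theta J\Theta^{-1}.$$
Let $J_0$ be the block diagonal part of $J$. The block diagonal part of $\Phi_r(J)$ is $\Phi_r(J_0)$. Each of its block subdiagonals has norm at most $4K$ by Lemma 11, and conjugation by $\Theta$ multiplies the $j$th one by $\varepsilon^j$. Therefore
$$\|\Phi_r(\widetilde J)-\Phi_r(J_0)\|\le\frac{4K\varepsilon}{1-\varepsilon}\le\delta\qquad(r\in\mathbb R).\tag{4}$$
Write $G=u(\widetilde J)$ and $G_0=u(J_0)$. These matrices have the same spectrum, contained in $[-\log\kappa,\log\kappa]$, and $G_0$ is symmetric. Let $R_z=(zI-G)^{-1}$ and $R_z^0=(zI-G_0)^{-1}$.

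**Step 2: Comparing resolvents.** For $|\operatorname{Im}z|>\pi$, Nollau's formula reads
$$R_z=-\int_{\mathbb R}\frac{\Phi_r(\widetilde J)}{(z-r)^2+\pi^2}\,dr,$$
and likewise for $R_z^0$. To verify it, take a scalar $v$ near the real axis and integrate $[(z-\zeta)(1-e^{v-\zeta})]^{-1}$ around the strip $|\operatorname{Im}\zeta|\le\pi$. The only pole is $\zeta=v$, with residue $1/(z-v)$. The matrix identity follows by holomorphic functional calculus.

If $|\operatorname{Im}z|\ge2\pi$, the denominator has modulus at least $\frac34|z-r|^2$. So (4) gives $\|R_z-R_z^0\|\le5\delta/|\operatorname{Im}z|$.

If $1\le|\operatorname{Im}z|\le2\pi$, take $z'=\operatorname{Re}z\pm2\pi i$ in the same half-plane and write
$$R_z=R_{z'}\big(I+(z-z')R_{z'}\big)^{-1}.$$
For $G_0$, the last inverse equals $(z'I-G_0)(zI-G_0)^{-1}$ and has norm at most $2\pi$. A Neumann series then gives $\|R_z-R_z^0\|\lesssim\delta$ when $\delta_0$ is small. Altogether,
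$$\|R_z-R_z^0\|\le\frac{\eta}{|\operatorname{Im}z|}\quad(|\operatorname{Im}z|\ge1),\qquad\eta=c_1\delta .\tag{5}$$
We take the absolute constant $c_1\ge5\pi$, and take $\delta_0$ small enough that $\eta\le1/10$.

**Step 3: A spectral interval.** Let $\Delta,\Delta^0$ be the spectral projections of $G,G_0$ for an interval $[v-h,v+h]$ with $h\ge1$. Suppose $\|\Delta-\Delta^0\|\le1/10$. For $z=v+ih$ and $x\in\operatorname{ran}\Delta$,
$$\|R_zx\|\ge\|R_z^0\Delta^0x\|-\frac\eta h\|x\|\ge\Big(\frac{0.9}{\sqrt2}-0.1\Big)\frac{\|x\|}h\ge\frac{\|x\|}{2h}.$$
Since $R_z$ maps $\operatorname{ran}\Delta$ onto itself, $G-vI$ has norm at most $3h$ there. Lemma 14 gives
$$h^{-4\eta}\|x\|^2\lesssim V_G(x)\lesssim h^{4\eta}\|x\|^2\qquad(x\in\operatorname{ran}\Delta).\tag{6}$$
Take $\Delta=\Delta^0=I$, $v=0$ and $h=2+\log\kappa$. Lemma 12 then yields
$$L(\widetilde J)\lesssim(2+\log\kappa)^{4\eta}.\tag{7}$$

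**Step 4: Dependence on the dimension.** Split the spectrum of $G$ at every gap longer than $4$. This gives $N\le n$ clusters, each of diameter at most $4n$. Let $\Pi_j,\Pi_j^0$ be the spectral projections of $G,G_0$ onto the lowest $j$ clusters. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, and define $\Delta_j^0$ likewise.

For $1\le j<N$, let $r$ be the midpoint of the $j$th gap. The function $(1+e^{v-r})^{-1}$ exceeds $0.88$ on the lowest $j$ clusters and is below $0.12$ on the others. Thus $\Pi_j$ and $\Pi_j^0$ are the Riesz projections of $\Phi_r(\widetilde J)$ and $\Phi_r(J_0)$ for the circle $|\zeta-1|=1/2$. The resolvent of $\Phi_r(J_0)$ has norm at most $3$ on this circle. By (4),
$$\|\Pi_j-\Pi_j^0\|\le\frac12\cdot\frac{9\delta}{1-3\delta}\le5\delta .$$
Hence $\|\Delta_j-\Delta_j^0\|\le10\delta\le1/10$. Enlarging each cluster's convex hull by $1$ on both sides, we see that (6) holds on $\operatorname{ran}\Delta_j$ with $h\le3n$.

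To combine the clusters, put $G'=\sum_jj\Delta_j$ and $G_0'=\sum_jj\Delta_j^0$. Summation by parts gives $\|G'\|\le3n$ and
$$\|(zI-G')^{-1}-(zI-G_0')^{-1}\|\le5\delta\int_{\mathbb R}\frac{dv}{|z-v|^2}\le\frac\eta{|\operatorname{Im}z|}.$$
So Lemma 14 applies to $G'$ on the whole space.

The function $e^{itG'}x=\sum_je^{ijt}\Delta_jx$ is $2\pi$-periodic. The periodization of $\operatorname{sech}(\pi t)$ is bounded above and below by positive constants. Parseval's identity therefore gives $V_{G'}(x)\asymp\sum_j\|\Delta_jx\|^2$, and so
$$n^{-4\eta}\|x\|^2\lesssim\sum_j\|\Delta_jx\|^2\lesssim n^{4\eta}\|x\|^2.$$
Together with (6), this shows that
$$n^{-8\eta}\|x\|^2\lesssim\sum_jV_G(\Delta_jx)\lesssim n^{8\eta}\|x\|^2.$$
Each $\Delta_j$ commutes with $\widetilde J$, so the middle expression is a quadratic certificate by Lemma 12. Thus $L(\widetilde J)\lesssim n^{8\eta}$.

**Step 5: Choosing $\delta$.** The last bound, (7) and (2) give
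$$L(J)\lesssim(8K/\delta)^{m-1}e^{8c_1\delta\ell}.$$
Choose $\delta=\delta_0/(1+\ell/m)$. Then $\delta\ell\le\delta_0m\le2\delta_0(m-1)$, and the theorem follows. □

## Appendix C. Proof of Theorem 7: Lower Bound

Fix $0<a<\sqrt{K^2-1}$. Constants in $O(\cdot)$ may depend on $m$ and $a$. Set
$$\mu=\min\{n,\log\kappa\},\qquad N=\lfloor\mu/\log^2\mu\rfloor,\qquad q=N^{1/(m-1)},\qquad g=e^{\sqrt{\log N}}.$$
Then $\log N\sim\ell$.

**The construction.** For $1\le j<m$, define the symmetric $N\times N$ matrix
$$(X_j)_{kk'}=\begin{cases}\dfrac{a}{\pi|k-k'|},& gq^{j-1}\le|k-k'|\le q^j/g,\\[2mm] 0,&\text{otherwise.}\end{cases}$$
Let $X$ be the $m\times m$ block matrix with $X_j$ in position $(j+1,j)$ and zeros elsewhere. Put
$$S=(I-X)^{-1}=I+X+\dots+X^{m-1}.$$
Give coordinate $k$ of level $i$ the number $p=m(k-1)+i$. With $d=mN$ and $Q=d^4$, let $\Lambda$ be diagonal with entry $\lambda_p=1-Q^{-p}$ at that coordinate. Define
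$$J=S\Lambda S^{-1}.$$

This matrix is block lower triangular, and its diagonal blocks are those of $\Lambda$. Its spectral radius is $1-Q^{-d}$. For large $\mu$, we have $d\le\mu$ and
$$\log\frac{1+\rho(J)}{1-\rho(J)}\le1+4d\log d\le\mu .$$
Hence $J\in\mathcal C_m(n,\gamma)$.

**Step 1: Sizes.** Let $s_j$ be the sum of a row of $X_j$ that is not cut off by the boundary. Then
$$\|X_j\|\le s_j=\frac{2a}\pi\big(\log(q/g^2)+O(1)\big)\sim\frac{2a\log N}{\pi(m-1)}.$$
Every row and column of $X_j$ has Euclidean norm $O((gq^{j-1})^{-1/2})$. Also $\|S\|=O((\log N)^{m-1})$, so
$$\|S\|\,g^{-1/2}\to0.\tag{8}$$
Write $s=s_1\cdots s_{m-1}$, and let $\mathbf 1$ be the all-ones vector. The vector $X_{m-1}\cdots X_1\mathbf 1$ equals $s$ at every index farther than $mN/g$ from both ends. Therefore
$$\|X_{m-1}\cdots X_1\mathbf 1\|\ge(1-o(1))\,s\sqrt N.\tag{9}$$

**Step 2: The powers are bounded by $K$.** Let $P_k$ project $\mathbb R^N$ onto the indices greater than $k$. Put $P=\operatorname{diag}(P_k,\dots,P_k)$ and $F=XP-PX$. All estimates in this step are uniform in $k$.

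The commutator $[X_j,P_k]$ consists of two off-diagonal corners. Up to reordering, each is dominated entrywise in modulus by $\frac a\pi\big(1/(r+r'-1)\big)_{r,r'\ge1}$. Hilbert's inequality gives $\|[X_j,P_k]\|\le a$, and hence $\|F\|\le a$.

This commutator has at most $2q^j$ nonzero rows. The corresponding columns of $X_{j+1}$ have total squared norm $O(q^j/(gq^j))$. It follows that $\|XF\|=O(g^{-1/2})$. By (8),
$$SPS^{-1}=P+SF=P+F+SXF=P+F+o(1).$$
The left side is idempotent, and $PF+FP=F$. Squaring therefore shows that $F^2=o(1)$. Consequently,
$$\|F-F^\top\|^2\le\|F^\top F+FF^\top\|+o(1)=\left\|\begin{bmatrix}FF^\top&F^2\\ (F^\top)^2&F^\top F\end{bmatrix}\right\|+o(1)\le a^2+o(1).$$

Let $E_p$ project onto the coordinates numbered at least $p$, and put $\Pi_p=SE_pS^{-1}$. For a suitable $k$, we have $E_p=P+E$, where $E$ is a coordinate projection of rank at most $m$. The row and column estimates and (8) give $SES^{-1}-E=S[X,E]=o(1)$. Hence
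$$\Pi_p-\Pi_p^\top=F-F^\top+o(1).$$
A nonzero idempotent $\Pi$ has the form $\begin{bmatrix}I&Y\\0&0\end{bmatrix}$ in some orthonormal basis, so $\|\Pi\|^2=1+\|\Pi-\Pi^\top\|^2$. For large $N$, it follows that
$$\max_p\|\Pi_p\|^2\le1+a^2+o(1)\le K^2.$$
Finally, with $\lambda_0=0$ and $t\ge1$,
$$J^t=\sum_{p=1}^d(\lambda_p^t-\lambda_{p-1}^t)\,\Pi_p .$$
The coefficients are nonnegative and sum to at most one. Thus $M(J)\le K$.

**Step 3: Every quadratic certificate is large.** Suppose $I\preceq H\preceq b^2I$ and $J^\top HJ\preceq H$. We first show that the eigenvectors are almost $H$-orthogonal, by the minor argument also used by Li and Zhou (2026).

Let $h_p$ be the column of $S$ with eigenvalue $\lambda_p$. The matrix with entries $(1-\lambda_p\lambda_{p'})h_p^\top Hh_{p'}$ is positive semidefinite. Its $2\times2$ minors give
$$\frac{|h_p^\top Hh_{p'}|}{\|h_p\|_H\|h_{p'}\|_H}\le\frac{\sqrt{(1-\lambda_p^2)(1-\lambda_{p'}^2)}}{1-\lambda_p\lambda_{p'}}\le2Q^{-|p-p'|/2}.$$
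The off-diagonal row sums of the normalized Gram matrix are thus $o(1)$. Uniformly in $H$ and in the coefficients $y_p$,
$$\Big\|\sum_py_ph_p\Big\|_H^2=(1+o(1))\sum_py_p^2\|h_p\|_H^2.$$
Changing the signs of the coefficients changes the $H$-norm by a factor $1+o(1)$. So $\|S\Sigma S^{-1}\|\le(1+o(1))b$ for every diagonal sign matrix $\Sigma$.

Choose $\Sigma$ to be $+1$ on the first level and $-1$ on the others. The $(m,1)$ block of $S\Sigma S^{-1}$ is then $2X_{m-1}\cdots X_1$. By (9),
$$L(J)\ge(2-o(1))\,s .$$
These conclusions hold for each fixed $a<\sqrt{K^2-1}$. Letting $a$ increase to $\sqrt{K^2-1}$ sufficiently slowly with $N$ gives $s\sim\Gamma$. □

## Appendix D. Proofs of Theorem 9 and Corollary 10: Pathwise Error

**Part (a).** Let $V$ be a smooth certificate with constant $b$. Then
$$V(e_{t+1})\le V(e_t)+\langle\nabla V(Je_t),\xi_t\rangle+b^2\|\xi_t\|^2.$$
The middle term is integrable and has conditional mean zero. Let $\tau$ be the first time at which $\|e_t\|\ge r$, capped at $T$. Summing up to $\tau$ gives
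$$\mathbb E\|e_\tau\|^2\le\mathbb EV(e_\tau)\le b^2\sigma^2T.$$
Apply Markov's inequality and take the infimum over $b$.

**Part (b).** Use the cascade of Appendix C, for which $T=Q^d$. Orthogonality of martingale differences gives $\mathbb E\|e_t\|^2\le M(J)^2\sigma^2t$, which is the fixed-time bound.

Let $v_k$ be the column of $S$ belonging to coordinate $k$ of the first level. Its eigenvalue is $1-\varepsilon_k$, where $\varepsilon_k=Q^{-m(k-1)-1}$. From $S-I=SX$, (8) and (9),
$$\max_k\|v_k\|=1+o(1),\qquad\Big\|\sum_kv_k\Big\|\ge(1-o(1))\,s\sqrt N.\tag{10}$$

The noise assembles this sum, beginning with its slowest component. Put $\theta=N^{-1/2}$ and $w_k=\sqrt Q/\varepsilon_k$, which is an integer. Run the stages $k=N,N-1,\dots,1$. In stage $k$, repeat the following trial with fresh randomness.

- With probability $\theta$, inject $v_k$ and move to the next stage.
- Otherwise, inject $-\frac\theta{1-\theta}v_k$ and then inject zero for $w_k$ steps.

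If a stage has $N$ failures, stop injecting altogether.

*Energy.* Each trial has conditional mean zero and conditional second moment $\frac\theta{1-\theta}\|v_k\|^2$. The expected number of trials in a stage is at most $1/\theta$. The expected sum of all squared injections is therefore at most $(1+o(1))N$.

*Final state.* All stages succeed with probability at least $1-N(1-\theta)^N=1-o(1)$. Stage $k$ lasts at most $2Nw_k$ steps. For $k\ge2$, the stages after it therefore last at most $4Nw_{k-1}$ steps in total.

At completion, each successful injection has been multiplied by a factor between $1-4NQ^{1/2-m}$ and $1$. Each failed injection has been multiplied by at most $(1-\varepsilon_k)^{w_k}\le e^{-\sqrt Q}$. Hence the state at completion differs from $\sum_kv_k$ by
$$O\big(N^2Q^{-3/2}+N^2e^{-\sqrt Q}\big)=o(1).$$

*Second moment at each step.* The procedure lasts at most $T_0=4Nw_N\le4NQ^{d-1/2}=o(T)$ steps. Start it at an independent, $\mathcal F_0$-measurable time that is uniform on $\{0,\dots,T-T_0\}$. For every $t$,
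$$\mathbb E\|\xi_t\|^2\le\frac{(1+o(1))N}{T-T_0+1}=(1+o(1))\frac NT .$$
Multiplying all injections by a suitable factor $(1-o(1))\sigma\sqrt{T/N}$ makes the noise admissible. By (10), with probability $1-o(1)$ the error reaches $(1-o(1))s\sigma\sqrt T$ by time $T$. Letting $a$ increase slowly, as in Appendix C, proves (b).

**Corollary 10.** Apply (a) to this noise, with $r$ equal to the level reached in (b). This gives $L_{\rm sm}(J)\ge(1-o(1))\Gamma$. For $m=2$, the supremum in Theorem 4(a) is $(2+o(1))\Gamma$. □

## Appendix E. Auxiliary Lemmas

**Lemma 11 (Soft spectral cutoffs).** *If $J$ has spectrum in $(-1,1)$, then $\|\Phi_r(J)\|\le4K(J)$ for all real $r$.*

*Proof.* Put $K=K(J)$ and $\Psi(\zeta)=J(I-\zeta J)^{-1}$. For $\zeta=\tanh(r/2)$, direct calculation gives
$$\Phi_r(J)=\frac{1+\zeta}2I-\frac{1-\zeta^2}2\Psi(\zeta).$$
On the complex unit disk, the Kreiss condition reads $\|(I-\zeta J)^{-1}\|\le K/(1-|\zeta|)$. Since $\zeta\Psi(\zeta)=(I-\zeta J)^{-1}-I$, we obtain $\|\Psi(\zeta)\|\le3K/(1-|\zeta|)$ for $1/2\le|\zeta|<1$. The maximum principle gives $\|\Psi(\zeta)\|\le6K$ for $|\zeta|\le1/2$. In both cases, $\|\Phi_r(J)\|\le1+3K\le4K$. □

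**Lemma 12 (Averaged certificate).** *If $J$ is real with spectrum in $(-1,1)$ and $G=u(J)$, then $V_G$ is a positive definite quadratic form, and*
$$V_G(x)-V_G(Jx)=\|(I-J^2)^{1/2}x\|^2.$$

*Proof.* Let $n$ be the order of $J$. The Schur form gives $\|e^{itG}\|\le(1+|t|\|G\|_F)^{n-1}$. Thus the integral converges, and it is continuous among matrices with real spectrum. By perturbing the diagonal of the real Schur form, we may assume that $G$ has a real eigenbasis $h_p$, with eigenvalues $u_p$.

Since $\int e^{itv}\operatorname{sech}(\pi t)\,dt=\operatorname{sech}(v/2)$, the matrix of $V_G$ in this basis has entries $\langle h_p,h_q\rangle\operatorname{sech}((u_p-u_q)/2)$. The eigenvalues of $J$ are $\lambda_p=\tanh(u_p/2)$, and
$$(1-\lambda_p\lambda_q)\operatorname{sech}\frac{u_p-u_q}2=\sqrt{1-\lambda_p^2}\sqrt{1-\lambda_q^2}.$$
This is the asserted identity. □

**Lemma 13 (Corners control a triangle).** *Give the rows and columns of a matrix $X$ integer labels $\alpha_i$ and $\beta_j$, taking at most $N$ distinct values in total. Suppose $X_{ij}=0$ unless $\alpha_i>\beta_j$. Suppose also that, for every integer $k$, the submatrix with $\alpha_i>k\ge\beta_j$ has norm at most $b$. Then*
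$$\|X\|\le b\Big(\frac1\pi\log N+O(1)\Big),$$
*with an absolute constant in $O(1)$.*

*Proof.* Arveson's distance formula states that the distance from a block matrix to the block upper triangular matrices equals the largest norm of its strictly lower-left corners. Rectangular blocks are covered by padding with zeros. Hence some $Z$ with $\|Z\|\le b$ agrees with $X$ wherever $\alpha_i>\beta_j$.

Relabel in order by $1,\dots,N$. On $\mathbb Z/2N\mathbb Z$, let $\chi$ be the indicator of $\{1,\dots,N\}$. Then $X_{ij}=\chi(\alpha_i-\beta_j)Z_{ij}$. The Fourier coefficients of $\chi$ have total modulus
$$\frac12+\frac1{2N}\sum_{\substack{0<r<2N\\ r\text{ odd}}}\csc\frac{\pi r}{2N}=\frac1\pi\log N+O(1).$$
Multiplying $Z$ entrywise by a character of $\alpha_i-\beta_j$ amounts to multiplying it by two diagonal unitary matrices. The triangle inequality finishes the proof. □

**Lemma 14 (Slow drift of the averaged norm).** *Let $G$ be real with real spectrum, let $G_0$ be real symmetric, and let $0\le\eta\le1$. Suppose*
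$$\|(zI-G)^{-1}-(zI-G_0)^{-1}\|\le\frac{\eta}{|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\ge1).$$
*Let $x$ lie in a complex $G$-invariant subspace on which $\|G-vI\|\le h$, with $v$ real and $h\ge1$. Then*
$$h^{-4\eta}\|x\|^2\lesssim V_G(x)\lesssim h^{4\eta}\|x\|^2.$$

*Proof.* Write $R_z=(zI-G)^{-1}$. For $b>0$, Plancherel's theorem gives
$$U(b):=b\int_{\mathbb R}e^{-2b|t|}\|e^{itG}x\|^2dt=\frac{I_+(b)+I_-(b)}{2\pi},\qquad I_\pm(b)=b\int_{\mathbb R}\|R_{y\pm ib}x\|^2dy .$$
We claim that $|U'(b)|\le4\eta U(b)/b$ for $b\ge1$.

Take inner products to be linear in the first argument, and put $z=y+ib$. Since $\partial_bR_z=-iR_z^2$,
$$I_+'(b)=\operatorname{Re}\int_{\mathbb R}\big\langle R_zx,\ (I+2ibR_z^*)R_zx\big\rangle\,dy .$$
Symmetry of $G_0$ and the hypothesis give $\|R_z^*-R_{\bar z}\|\le2\eta/b$. Replacing $R_z^*$ by $R_{\bar z}$ therefore changes the integral by at most $4\eta I_+(b)/b$.

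After this replacement the integral vanishes. Indeed, the resolvent identity gives $(I+2ibR_{\bar z})R_z=R_{\bar z}$, so the integrand becomes
$$\langle R_zx,R_{\bar z}x\rangle=x^*(zI-G^\top)^{-1}(zI-G)^{-1}x .$$
This function is holomorphic in the upper half-plane and is $O(|z|^{-2})$, so its integral along a horizontal line is zero. Applying the same argument to $-G$ and $-G_0$ treats $I_-$. The claim follows.

The assumption on $x$ gives $e^{-h|t|}\|x\|\le\|e^{itG}x\|\le e^{h|t|}\|x\|$. Hence $\frac23\|x\|^2\le U(2h)\le2\|x\|^2$. Integrating the differential inequality from $\pi/2$ to $2h$ yields
$$h^{-4\eta}\|x\|^2\lesssim U(\pi/2)\lesssim h^{4\eta}\|x\|^2.$$
Finally, $e^{-\pi|t|}\le\operatorname{sech}(\pi t)\le2e^{-\pi|t|}$ gives $V_G(x)\asymp U(\pi/2)$. □
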